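# Any-Subgroup Symmetry Breaking in Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation-equivariant network can be specialized to a subgroup $G\le S_n$ by an auxiliary input whose automorphism group is $G$. Goel et al. (2026) use this to build one model for many symmetries. However, their edge features reach only the 2-closed groups, and hypergraph features need order $n-1$ to reach all groups. We ask how large the auxiliary input must be if it may lie in any representation of $S_n$. We prove that the least dimension in which every subgroup occurs is $(\gamma+o(1))^n$, where
$$\gamma=\frac{486}{(243^{243}\,125^{125}\,118^{118})^{1/486}}=2.82784\ldots$$
is slightly smaller than $2\sqrt2$. The upper bound labels orbits of short tuples, oriented sets and 3-colorings. The matching lower bound already holds for one explicit subgroup, built from $\mathrm{P\Gamma L}_2(8)$ and $A_4$.

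## 1 Introduction

The Any-Subgroup Equivariant Network (ASEN) of Goel et al. [2026] has the form $f_\theta(x)=h_\theta(x,\mathbf v)$. The base model $h_\theta$ is $S_n$-equivariant, and $\mathbf v$ lies in a space $\mathcal V$ on which $S_n$ acts. For all weights $\theta$, the model is equivariant to
$$\operatorname{Aut}(\mathbf v)=\{g\in S_n:g\mathbf v=\mathbf v\}.$$
Changing $\mathbf v$ changes the symmetry, but $\mathcal V$ belongs to the architecture and is chosen once. To serve *any* subgroup, it must contain a vector with each possible automorphism group.

Hypergraphs achieve this at a high price. The group $A_n$ is $(n-2)$-transitive, so it requires a tensor of order $n-1$, with $n^{n-1}$ entries. Yet $A_n$ is also the automorphism group of a single number that transforms by the sign character. Its cost is therefore an artifact of the hypergraph format. This leads to our question: *how small can $\mathcal V$ be, and which subgroups are expensive in every format?*

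We determine the exponential growth rate exactly. Our contributions are:

- We construct an explicit space of dimension $\gamma^{n+o(n)}$ in which every subgroup of $S_n$ is an automorphism group. The group $S_n$ acts by permuting coordinates, and the input is an orbit labeling, as in ASEN.
- We exhibit a subgroup, with orbits of bounded size, that needs dimension $\gamma^{n-o(n)}$ in every representation.
- We identify $\ln\gamma$ as the sharp entropy cost per point of coloring a permutation domain so that the stabilizer lies in the kernel of a given character of odd prime order.

The upper bound uses the classification of finite simple groups through three published results. The lower bound does not use it.

## 2 Related Work

**Subgroup Equivariance.** Describing a permutation group by its orbits on tuples goes back to Wielandt [1969]. Maron et al. [2019] used $A_n$ to show that invariant networks can need tensors of order linear in $n$. Goel et al. [2026] work with pairs, and so replace $G$ by its 2-closure. Horváth et al. [2012] study the groups determined by their orbits on $k$-colorings. In that format, $A_n$ needs $n$ colors.

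**Linear Dimension.** For one subgroup $G$, our quantity is the real *linear dimension* of the action of $S_n$ on $S_n/G$, in the sense of D'Alconzo and Di Scala [2024]. Devillers et al. [2025] develop its theory and compute it for several actions, including those on subsets. The general upper bounds that we know come from the regular representation and have size $2^{\Theta(n\log n)}$.

**Colorings with Small Stabilizers.** Seress [1997] classified the primitive groups in which every subset has a nontrivial stabilizer. Imprimitive groups are usually handled by treating inequivalent colorings of a block as new colors [Gluck, 1983; Dolfi, 2000; Sabatini, 2024]. Gluck [2025] shows the special role of the prime 3 and of $\mathrm{A\Gamma L}_1(8)$ for solvable groups. We borrow the substitution technique, and add weights to it in order to track entropy exactly.

## 3 Method

### 3.1 Input spaces

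For $G\le S_n$, let $d(G)$ be the least dimension of a real representation of $S_n$ containing a vector with automorphism group $G$. Let $D(n)$ be the least dimension of a real representation containing such a vector for every $G\le S_n$. Clearly $\max_G d(G)\le D(n)$.

We write $K_z$ for the stabilizer in $K$ of a tuple, subset or coloring $z$. The *content* of a coloring lists the number of points of each color. A *character* is a homomorphism $\chi:K\to\mathbb C^\times$. A coloring $c$ is *admissible* for $(K,\chi)$ if $K_c\le\ker\chi$. Put
$$(q_1,q_2,q_3)=\tfrac1{486}(243,125,118),\qquad\text{so that}\qquad \gamma=\prod_i q_i^{-q_i}.$$

### 3.2 Symmetry breaking via orbit labels

Let $s=\lceil C\sqrt n\log n\rceil$, with $C$ the absolute constant of Prop. 1 below. We use three $S_n$-sets:

- $\mathcal T_n$ consists of the tuples of at most $s$ points of $[n]$.
- $\mathcal O_n$ consists of the $2^{n+1}$ *oriented sets* $\pm e_{i_1}\wedge\dots\wedge e_{i_k}\in\bigwedge\mathbb R^n$, where $0\le k\le n$.
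- $\mathcal C_n$ consists of the colorings $c:[n]\to\{1,2,3\}$ with $\prod_i q_{c(i)}\ge\gamma^{-n}$.

The products $\prod_i q_{c(i)}$ sum to 1 over all colorings, so $|\mathcal C_n|\le\gamma^n$. Define
$$\mathcal S_n=\mathcal T_n\times(\mathcal O_n\sqcup\mathcal C_n).$$
For $G\le S_n$, let $\mathbf v_G\in\mathbb R^{\mathcal S_n}$ give two elements the same value exactly when they lie in the same $G$-orbit. This is the edge-feature construction of ASEN, with $\mathcal S_n$ in place of $[n]^2$.

### 3.3 The hardest subgroups

Let $P=\mathrm{P\Gamma L}_2(8)$ act on the 9 points of the projective line, and let $A_4$ act on 4 points. Fix a character of order 3 on each. Given characters of $U$ and $T$, equip $U\wr T$ with the character
$$((u_i);t)\mapsto\chi_T(t)\prod_i\chi_U(u_i).$$
In their imprimitive actions, the groups
$$W_1=P,\qquad W_2=W_1\wr A_4,\qquad W_3=W_2\wr P,\qquad W_4=W_3\wr P$$
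have degrees $9,36,324,2916$. Let $K_n\le S_n$ be the direct product of $\lfloor n/2916\rfloor$ copies of $W_4$ on disjoint sets. Let $G_n$ be the kernel of the product of their characters.

## 4 Theoretical Results

We first state the two bounds, and then the propositions behind them. Proofs are in App. B.

**Theorem 1.** *For every $G\le S_n$ we have $\operatorname{Aut}(\mathbf v_G)=G$. Hence $D(n)\le\gamma^{\,n+O(\sqrt n\log^2n)}$.*

**Theorem 2.** *We have $d(G_n)\ge\gamma^{\,n-O(n/\log n)}$.*

Thus both $D(n)$ and $\max_Gd(G)$ equal $(\gamma+o(1))^n$. Serving all subgroups at once costs only a subexponential factor more than serving the hardest one.

**Reduction to Characters.** Call a maximal subgroup $M<K$ *affine* if the primitive group induced on $K/M$ has a nontrivial abelian normal subgroup. Short tuples remove every obstruction that is not affine.

**Proposition 1.** *There is an absolute constant $C$ such that, whenever $G<K\le S_n$, some tuple $\tau$ of at most $C\sqrt n\log n$ points satisfies one of the following:*

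1. *$K\ne GK_\tau$;*
2. *$G_\tau$ lies in an affine maximal subgroup of $K_\tau$.*

Affine maximal subgroups are detected by characters of prime order. Oriented sets handle the prime 2, and colorings handle the odd primes.

**The Entropy of Admissible Colorings.** For a content $(n_i)$ with sum $m$, put
$$E(n_1,n_2,\dots)=\sum_i n_i\ln(m/n_i).$$

**Proposition 2.** *Let $K\le S_n$, let $p$ be an odd prime, and let $\chi$ be a character of $K$ with $\chi^p=1$. Then $\mathcal C_n$ contains an admissible coloring.*

**Proposition 3.** *Every admissible coloring for $W_4$, with any number of colors, has*
$$E\ge E(1458,750,708)=2916\ln\gamma.$$

**Consequence for Universal Base Models.** Suppose that $\{h_\theta\}$ is a universal family of continuous $S_n$-invariant functions on $[0,1]^n\times\mathcal V$. By Prop. 1 and Thm. 2 of Goel et al. [2026], the closure of $\{h_\theta(\cdot,\mathbf v)\}$ consists of the continuous $\operatorname{Aut}(\mathbf v)$-invariant functions. These functions determine the group. So $D(n)$ is the least input dimension at which one universal model can be switched to precisely the $G$-invariant functions, for every $G$.

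## 5 Conclusion and Future Directions

Exact symmetry breaking to an arbitrary permutation group needs exponentially many input coordinates, with base $\gamma$. The worst case comes from characters of order 3, while the alternating groups, which are worst for hypergraphs, are cheap.

Our bounds are asymptotic, and the construction is not intended for practical use. They show that a compact model with a linearly transforming input must restrict its groups or accept approximate symmetry breaking. Natural next problems are to find the second-order term of $\log D(n)$ and to characterize the groups for which $d(G)$ is polynomial in $n$.

## A Additional Details on Primitive Groups

We use the standard structure of primitive groups [Cameron, 1999]. A primitive group has at most two minimal normal subgroups. If one is abelian, the group consists of affine maps of some $\mathbb F_p^d$, and every nontrivial normal subgroup contains all translations. Otherwise each minimal normal subgroup is a product of nonabelian simple groups.

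We also use three consequences of the classification. Let $H$ be primitive of degree $b$, not containing $A_b$.

- **(F1)** $|H|<50\,b^{\sqrt b}$ [Maróti, 2002]. Hence $H$ has a base, that is, a tuple with trivial stabilizer, of length $O(\sqrt b\log b)$.
- **(F2)** $H$ is not 6-transitive [see Cameron, 1999].
- **(F3)** Some subset has trivial stabilizer in $H$, unless $H$ is one of 43 listed groups [Seress, 1997; Devillers et al., 2019, Tables 1 and 2]. The listed groups with a cyclic composition factor of odd order are certain subgroups of $\mathrm{AGL}_1(5)$, $\mathrm{AGL}_1(7)$ and $\mathrm{AGL}_2(3)$, together with $\mathrm{A\Gamma L}_1(8)$, $P$, $\mathrm{A\Gamma L}_2(4)$ and $\mathrm{P\Gamma L}_3(4)$, all in their natural actions.

**Lemma 1.** *Let $H$ be primitive of degree $b\ge2$, and let $p$ be an odd prime. Then one of the following holds:*

- *(a) $H$ has no composition factor of order $p$;*
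- *(b) some subset has a stabilizer of order prime to $p$;*
- *(c) $p=3$, and $H$ is $\mathrm{A\Gamma L}_1(8)$ of degree 8 or $P$ of degree 9.*

*Proof.* If $H\ge A_b$, then (a) holds unless $b\in\{3,4\}$. In those degrees a subset of size $b-2$ gives (b).

It remains to treat the groups named in (F3).

- In degrees 5 and 7, a 2-subset has a stabilizer of order at most 2.
- In $\mathrm{AGL}_2(3)$, the stabilizer of $\{\pm e_1,\pm e_2\}$ fixes the centroid $0$, and so has order 8.
- The primitive groups $\mathrm{AGL}_2(4)$ and $\mathrm{PGL}_3(4)$ are not listed. They have index 2 in $\mathrm{A\Gamma L}_2(4)$ and $\mathrm{P\Gamma L}_3(4)$, which therefore have set stabilizers of order at most 2.
- For $P$ and $\mathrm{A\Gamma L}_1(8)$, the only case outside (a) and (c) is $\mathrm{A\Gamma L}_1(8)$ with $p=7$. There a 2-subset has a stabilizer of order 6. ∎

**Lemma 2.** *In an admissible coloring for $P$, no color is used more than 5 times, and no two colors are used more than 7 times in total. There is exactly one orbit of admissible colorings of content $(5,2,2)$, and exactly one of content $(4,3,2)$.*

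*Proof.* The kernel of the character is $\mathrm{PSL}_2(8)$. Its cycle types $1^9,\ 1\,2^4,\ 3^3,\ 1^2\,7,\ 9$ occur $1,63,56,216,168$ times. In each of the other two cosets, the types $1^3\,3^2,\ 1\,2\,6,\ 9$ occur $84,252,168$ times.

By Frobenius reciprocity, the number of admissible orbits of content $\mu$ is the multiplicity of the character in the permutation module on colorings of that content. Writing $\pi_k=\sum_i t_i^k$, this is the coefficient of $t^\mu$ in
$$\tfrac1{1512}\left(\pi_1^9+63\pi_1\pi_2^4+56\pi_3^3+216\pi_1^2\pi_7-84\pi_1^3\pi_3^2-252\pi_1\pi_2\pi_6\right).$$

| $\mu$ | $1512\times$ coefficient |
|---|---|
| $(5,2,2)$ | $756+756=1512$ |
| $(4,3,2)$ | $1260+756-504=1512$ |
| $(5,3,1)$ | $504-504=0$ |
| $(4,4,1)$ | $630+378-1008=0$ |

By 3-transitivity, any three points are fixed by a conjugate of the field automorphism. This excludes a color class of size at least 6. Refining a coloring preserves admissibility, so the last two rows exclude the remaining ways for two colors to cover 8 points. ∎

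## B Proofs

### B.1 Proof of Proposition 1

Write $N^B$ for the group that $N$ induces on an invariant set $B$, and $N_{(B)}$ for the kernel of this action.

**Lemma 3.** *Let $N\le S_m$. Suppose that $[m]$ is partitioned into $N$-invariant sets $B$, with each $N^B$ normal in a primitive group on $B$. If $L$ is a non-affine maximal subgroup of $N$, then $N\ne LN_\sigma$ for some tuple $\sigma$ of length $O(\sqrt m\log m)$.*

*Proof.* Let $\bar N$ be the primitive group induced on $N/L$, and let $S$ be a minimal normal subgroup of $\bar N$. Suppose that $S$ lies in the image of every $N_{(B)}$. Since $S$ is perfect, it then lies in the image of their iterated commutator. That commutator is contained in $\bigcap_B N_{(B)}=1$, a contradiction.

There are at most two choices of $S$. So for some parts $B_1,B_2$, the image of $N_{(B_1\cup B_2)}$ contains no minimal normal subgroup, and hence is trivial. We may therefore replace $N$ by $N^{B_1\cup B_2}$. If some $N_{(B_i)}$ lies in $L$, we keep only that part.

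Call $B$ *giant* if $|B|\ge8$ and $N^B\ge\mathrm{Alt}(B)$. For a non-giant part, $N^B$ has a base of the required length: it is trivial, has degree below 8, or is covered by (F1). If no remaining part is giant, take $\sigma$ to be a base of $N$.

Suppose that there is one part and it is giant. Since $L$ is not affine, it does not contain the alternating group. By (F2), any six distinct points will do.

Finally, suppose that there are two parts and $B_1$ is giant. Put $N_i=N_{(B_i)}$, so that $N_1\cap N_2=1$ and $N=LN_1=LN_2$. The group $L\cap N_2$ is normalized by $L$ and centralized by $N_1$, so it is normal in $N$. Also $N_2$ is isomorphic to $\mathrm{Alt}(B_1)$ or $\mathrm{Sym}(B_1)$, and its image in $\bar N$ is nonsolvable. Hence $L\cap N_2=1$, so $L$ is faithful on $B_2$.

- If $B_2$ is not giant, let $\sigma$ be a base of $N^{B_2}$ followed by a point of $B_1$. An element of $N_2$ moving that point sends $\sigma$ outside $L\sigma$.
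- If $B_2$ is giant, then by symmetry $L$ acts faithfully on both parts, as an alternating or symmetric group of degree at least 8. These two actions are equivalent. So $L$ is intransitive on $B_1\times B_2$, whereas $N_1N_2$ is transitive, and any pair in $B_1\times B_2$ will do. ∎

To prove Prop. 1, we maintain a tuple $\tau$ and a $K_\tau$-invariant family $\mathcal P$ of disjoint nonempty subsets of $[n]$, such that $G_\tau$ and $K_\tau$ induce different groups on $\mathcal P$. Start with the empty tuple and the singletons. One round goes as follows.

Discard the members of $\mathcal P$ fixed by $K_\tau$. Let $Z$ be the kernel of $K_\tau$ on $\mathcal P$, and choose a maximal subgroup $M$ of $K_\tau$ containing $G_\tau Z$. If $M$ is affine, stop.

Otherwise choose, in each $K_\tau$-orbit on $\mathcal P$, a system of minimal blocks of size at least 2. The whole orbit may be one block. Merging the members of each block gives a family $\mathcal P'$ with $|\mathcal P'|\le|\mathcal P|/2$. Let $N$ be the kernel of $K_\tau$ on $\mathcal P'$. If $N\le M$, continue with $(\tau,\mathcal P')$.

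If $N\not\le M$, then $K_\tau=MN$. Choose a maximal subgroup $L$ of $N$ containing $M\cap N$. The group induced by $N$ on $K_\tau/M\cong N/(M\cap N)$ contains a minimal normal subgroup of the group induced by $K_\tau$. This subgroup is a transitive product of nonabelian simple groups, and so is its image on $N/L$. Hence $L$ is not affine.

Apply Lemma 3 to $N/Z$ acting on $\mathcal P$, and pick one point from each member of the resulting tuple. This gives a tuple $\sigma$ of points with $N\ne LN_\sigma$. It follows that $K_\tau\ne MN_\sigma$, since otherwise $N=(M\cap N)N_\sigma$.

Put $\tau'=(\tau,\sigma)$. If $K\ne GK_{\tau'}$, stop. Otherwise $K_\tau=G_\tau K_{\tau'}$. If $G_{\tau'}$ and $K_{\tau'}$ induced the same group on $\mathcal P'$, we would have $K_{\tau'}=G_{\tau'}N_\sigma$. This would give $K_\tau=G_\tau N_\sigma\subseteq MN_\sigma$, a contradiction. So we may continue with $(\tau',\mathcal P')$.

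The family halves in each round and always has at least two members, so the process stops. The final tuple has length
$$\sum_{j\ge0}O\big(\sqrt{n/2^j}\,\log n\big)=O(\sqrt n\log n).\qquad∎$$

### B.2 Proof of Proposition 2

A *palette* is a list of weighted colors together with a number called its *budget*. We allow the four types below. We also allow their shifts $z+\Pi$, in which $z$ is added to every weight and to the budget.

| Type | Weights of colors $1,2,\dots$ | Budget | Range |
|---|---|---|---|
| $\mathrm I(x,y)$ | $0,\ x,\ x+y$ | $x/2+59y/243$ | $0\le2y\le x$ |
| $\mathrm{II}(x,y)$ | $0,\ x,\ x+y,\ 2x$ | $x/2+5y/27$ | $0\le2y\le x$ |
| $\mathrm{III}(x,y)$ | $0,\ x,\ x+y,\ x+y$ | $x/2+y/6$ | $0\le y\le x$ |
| $\mathrm{IV}(x)$ | $0,\ x,\ 2x$ | $20x/27$ | $0\le x$ |

For type IV put $y=x$. Then every type begins with weights $0,x,x+y$ and has budget at least $x/2+y/6$. Types I, II and IV have budget at least $x/2+5y/27$. The weight of a coloring is the sum of the weights at its points.

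**Lemma 4.** *Let $H$ be primitive of degree $b\ge2$, let $p$ be an odd prime, and let $\Pi$ be a palette. There are a subgroup $R\le H$, a palette $\Pi'$, and a $\Pi$-coloring $c_j$ for each color $j$ of $\Pi'$, such that:*

1. *$R$ has order prime to $p$, or $R$ is normal in $H$ and has no composition factor of order $p$;*
2. *the $c_j$ have distinct contents, and $H_{c_j}\le R$;*
3. *the weight of $c_j$ is at most the weight of $j$;*
4. *the budget of $\Pi'$ is at most $b$ times the budget of $\Pi$.*

*Proof.* We may assume that $\Pi$ is unshifted. We follow the cases of Lemma 1.

**Case (a).** Take $R=H$ and $\Pi'=\Pi$. Let $c_j$ give one point color $j$ and all other points color 1.

**Case (b), when (a) fails.** Take $R=H_X$ of order prime to $p$. Since $p$ divides $|H|$, we have $b\ge3$, and we may assume $1\le k=|X|\le b/2$.

If $b=3$, use the contents $(2,1,0),(2,0,1),(1,2,0)$, each with singleton class $X$. Their weights are $x,x+y,2x$. Take $\Pi'=x+\mathrm I(x,0)$, whose budget is $3x/2$.

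If $b\ge4$, we may assume $k\ge2$. Indeed, if point stabilizers have order prime to the odd prime $p$, so do stabilizers of 2-subsets. Give the complement of $X$ color 1 and give $X$ color 2.

- For types I, II and IV, recolor zero, one or two points of $X$ with color 3. Take $\Pi'=kx+\mathrm{IV}(y)$. Its budget is $kx+20y/27\le b(x/2+5y/27)$.
- For type III, either recolor nothing, or recolor one point of $X$ with color 3 or color 4. Take $\Pi'=kx+\mathrm I(y,0)$. Its budget is $kx+y/2\le b(x/2+y/6)$.

**Case (c), $H=\mathrm{A\Gamma L}_1(8)$.** This is a point stabilizer in $P$. Take $R=\mathrm{AGL}_1(8)=H\cap\mathrm{PSL}_2(8)$. Deleting a point from the colorings of Lemma 2 gives colorings with stabilizer in $R$ and contents $(5,2,1),(5,1,2),(4,3,1)$. Their weights are $3x+y$, $3x+2y$ and $4x+y$. Take $\Pi'=3x+y+\mathrm I(x,0)$. Its budget is $7x/2+y\le8(x/2+y/6)$.

**Case (c), $H=P$.** Take $R=\mathrm{PSL}_2(8)$. Admissible colorings of all the contents below exist, by Lemma 2, renaming of colors and refinement.

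| $\Pi$ | Contents of the $c_j$ | $\Pi'$ | Budget of $\Pi'$ |
|---|---|---|---|
| I | $(5,2,2),(4,3,2),(4,2,3),(3,4,2)$ | $4x+2y+\mathrm{II}(x,y)$ | $9x/2+59y/27$ |
| II | $(5,2,2,0),(5,2,1,1),(5,1,2,1),(4,3,2,0)$ | $4x+2y+\mathrm{III}(x-y,y)$ | $9x/2+5y/3$ |
| III | $(5,2,2,0),(5,2,1,1),(5,2,0,2)$ | $4x+2y+\mathrm I(0,0)$ | $4x+2y$ |
| IV | $(5,2,2),(4,3,2),(4,2,3),(3,4,2)$ | $6x+\mathrm{III}(x,x)$ | $20x/3$ |

In rows I, II and IV the new budget is exactly nine times the old one. In row III it is at most nine times the old one, because $y\le x$. ∎

**Lemma 5.** *Let $K\le\mathrm{Sym}(\Omega)$ and $\chi^p=1$, with $p$ an odd prime. Give each point a palette, the same throughout each orbit. Then some admissible coloring from these palettes has weight at most the sum of the budgets.*

*Proof.* We use induction on $|\Omega|$. If $K=1$, use color 1 everywhere.

Otherwise take a nontrivial orbit $\Delta$ and a system $\mathcal B$ of minimal blocks of size $b\ge2$ in it. Identify the blocks with one another using elements of $K$. Then $K^\Delta\le H\wr\mathrm{Sym}(\mathcal B)$, where $H$ is the primitive group induced on a block by its stabilizer. Apply Lemma 4 to $H$ and the palette of $\Delta$.

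Let $K_0$ consist of the elements of $K$ whose restrictions to $\Delta$ lie in $R\wr\mathrm{Sym}(\mathcal B)$. Let $N_0\le R^{\mathcal B}$ be the kernel of $K_0$ on
$$\Omega'=\mathcal B\sqcup(\Omega\setminus\Delta).$$
We claim that $\chi$ is trivial on $N_0$. This is clear if $p\nmid|R|$. In the other case $R\trianglelefteq H$, so $N_0\trianglelefteq K$, and the projections of $N_0$ to the blocks are normal subgroups of $R$. Thus $N_0$ is a subdirect product of groups without composition factors of order $p$. It has no such factor itself, which proves the claim.

So $\chi$ descends to $K_0/N_0\le\mathrm{Sym}(\Omega')$. Give the points of $\mathcal B$ the palette $\Pi'$, which does not increase the total budget. Induction gives an admissible coloring $c'$ of $\Omega'$ within budget. Replace each block of color $j$ by $c_j$. This gives a coloring $c$ of $\Omega$ of no greater weight.

An element of $K_c$ preserves the contents of blocks, so it fixes $c'$. Its components on the blocks lie in the groups $H_{c_j}\le R$, so it belongs to $K_0$. It therefore lies in $\ker\chi$. ∎

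For Prop. 2, give every point the palette $\mathrm I(x,y)$ with $x=\ln(q_1/q_2)$ and $y=\ln(q_2/q_3)$. These satisfy $0\le 2y\le x$. Since $q_1=1/2$ and $q_3=59/243$, the coloring from Lemma 5 satisfies
$$-\sum_i\ln q_{c(i)}\le n\left(\ln2+\frac x2+\frac{59y}{243}\right)=n\ln\gamma.\qquad∎$$

### B.3 Proof of Theorem 1

Let $U$ be the complex permutation module on $\mathcal O_n\sqcup\mathcal C_n$. We first show that every character $\chi$ of a subgroup $J\le S_n$, with $\chi^p=1$ for a prime $p$, occurs in $U|_J$.

For odd $p$, this follows from Prop. 2 and Frobenius reciprocity. For $p=2$, use the summand $\bigwedge\mathbb C^n$ of $U$, on which $g$ has trace $\det(1+g)$. This trace is zero if $g$ has even order and positive otherwise. Since $\chi=1$ on elements of odd order, the multiplicity of $\chi$ is positive.

Now let $K=\operatorname{Aut}(\mathbf v_G)\ge G$. The two groups have the same orbits on $\mathcal S_n$, and hence the same fixed vectors in $\mathbb C^{\mathcal T_n}\otimes U$. Suppose that $K\ne G$, and take $\tau$ from Prop. 1. For every $G_\tau$-fixed $u\in U$, the vector
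$$w(u)=\sum_{g\in G/G_\tau}g\tau\otimes gu$$
is fixed by $G$, and so by $K$. Taking $u$ to be the all-ones vector gives $K\tau=G\tau$, which excludes alternative 1. Reading off the $\tau$-component of $w(u)$ shows that every $G_\tau$-fixed vector of $U$ is $K_\tau$-fixed.

Let $M\ge G_\tau$ be the affine maximal subgroup from alternative 2, and identify $K_\tau/M$ with $\mathbb F_p^d$. The functions $\exp(2\pi i\ell/p)$, for nonzero linear forms $\ell$, span independent lines. These lines are orthogonal to the constants and are permuted by $K_\tau$.

Let $J$ be the stabilizer of one line, acting on it by $\chi$. Evaluation at $0$ shows that $\chi^p=1$. The module $\operatorname{Ind}_J^{K_\tau}\chi$ embeds in $\mathbb C[K_\tau/M]$ orthogonally to the constants. Each of its irreducible constituents is therefore nontrivial and has a nonzero $M$-fixed vector.

Since $\chi$ occurs in $U|_J$, one of these constituents occurs in $U|_{K_\tau}$. So $U$ has a vector fixed by $M$, and hence by $G_\tau$, but not by $K_\tau$. This contradiction proves $K=G$.

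Finally, $|\mathcal S_n|\le2n^s(2^{n+1}+\gamma^n)$, which gives the dimension bound. ∎

### B.4 Proof of Proposition 3

Given a coloring for $U\wr T$, label each block by the $U$-orbit of its coloring. Orbits of colorings correspond bijectively to $T$-orbits of these labelings.

If the coloring is admissible, so is its restriction to each block. The labeling is then admissible for $T$ as well. To see this, apply an element of the base group so that blocks with equal labels are colored identically. Every $t\in T$ that fixes the labeling now fixes the coloring.

For $T=A_4$, it follows that no label is used three times. For $T=P$, the labels obey Lemma 2.

**Step 1: a linear inequality for three colors.** Give three colors the weights $0,4,5$, in any order. We find the lightest admissible orbits at each level.

- For $W_1$, each color is used at least twice. By Lemma 2, there is one orbit of each of the weights $18,22,23$. All other orbits have weight at least 26.
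- For $W_2$, the only multisets of block weights with sum below 84 are $\{18,18,22,22\}$, $\{18,18,22,23\}$ and $\{18,18,23,23\}$. Each determines one orbit, since $A_4$ is 2-transitive. Their weights are $80,81,82$.
- For $W_3$, at least four blocks weigh 81 or more, and at least two weigh 82 or more. Using a block of weight at least 84 gives a total of at least 728. Otherwise a total below 728 requires label content $(5,2,2)$ or $(4,3,2)$. So there is at most one orbit of each of the weights $726,727$, and all others weigh at least 728.
- For $W_4$, the weight is therefore at least $5\cdot726+2\cdot727+2\cdot728=6540$.

In an admissible 3-coloring for $W_2$, each color is used between 8 and 18 times. Indeed, each block uses it between 2 and 5 times. Only one orbit uses it 5 times, and that orbit labels at most two blocks.

**Step 2: entropy with three colors.** The function $E$ is symmetric, concave and homogeneous of degree 1. It is therefore superadditive, and it does not increase when a content is replaced by one that majorizes it. Order the content as $n_1\ge n_2\ge n_3$.

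For $W_2$, Step 1 gives $E\ge E(18,10,8)>37.318$.

For $W_3$, write $n_1=162-j$, where $j\ge0$. From $4n_2+5n_3\ge726$ and the bounds for $W_2$, we get $n_3\ge\max(72,78-4j)$. So the content is majorized by one of
$$(162,84,78),\qquad(161,89,74),\qquad(160,92,72).$$
Their entropies exceed $336.758$, $336.86$ and $337$ respectively. Hence $E>336.758$.

For $W_4$, write $n_1=1458-j$, where $j\ge0$. In the same way, $n_3\ge\max(648,708-4j)$. The content is majorized by $(1458-i,\ 750+5i,\ 708-4i)$ with $i=\min(j,15)$. By concavity it suffices to compare the endpoints:
$$E(1458,750,708)=3031.220\ldots,\qquad E(1443,825,648)=3031.408\ldots$$
This proves the proposition for three colors. Fewer colors are impossible by Lemma 2.

**Step 3: four or more colors.** For $W_2$, Lemma 2 shows that one color covers at most 20 points and two colors cover at most 28. Hence
$$E\ge E(20,8,7,1)>38.835.$$

For $W_3$ and $W_4$, either some block uses at least four colors, or two blocks use different sets of three colors. In the second case, let these two blocks have contents $a$ and $b$. They have equal size, so
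$$E(a+b)-E(a)-E(b)=\sum_i\left(a_i\ln\frac{2a_i}{a_i+b_i}+b_i\ln\frac{2b_i}{a_i+b_i}\right)\ge8\ln2.$$
The inequality holds because each summand is nonnegative and some color has $a_i\ge8$ and $b_i=0$.

By superadditivity, for $W_3$ we obtain
$$E>\min(8\cdot37.318+38.835,\ \ 9\cdot37.318+8\ln2)=337.379.$$
For $W_4$ we then obtain
$$E>\min(8\cdot336.758+337.379,\ \ 9\cdot336.758+8\ln2)=3031.443.$$
This exceeds $E(1458,750,708)$. ∎

### B.5 Proof of Theorem 2

Let $\chi$ be the character of $K_n$ that defines $G_n$. Suppose that $\mathbf v\in\mathcal V$ has automorphism group $G_n$. Then $K_n/G_n\cong C_3$ acts nontrivially on the real space of $G_n$-fixed vectors, so $\chi$ occurs in $\mathcal V\otimes\mathbb C$. It therefore occurs in some irreducible $S_n$-module $S^\lambda$ of dimension $f^\lambda\le\dim\mathcal V$. We may assume $f^\lambda\le3^n$.

Put $r=\lfloor n^{1/3}\rfloor$. Let $\nu$ consist of the first $r$ diagonal hooks of $\lambda$, or of all of them if there are fewer. The remaining $t$ cells form a diagram $\mu$ whose hook lengths are at most $n/r$. The branching rule and the hook formula give
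$$3^n\ge f^\mu\ge t!\,(r/n)^t\ge\left(\frac{tr}{en}\right)^t.$$
If $t\ge n^{5/6}$, the last base is $\Omega(n^{1/6})$. So in all cases $t=O(n/\log n)$.

Let $(a_i\mid b_i)$ be the Frobenius coordinates of $\nu$. Build $\lambda$ by adding alternately a row of length $a_i+1$ and a column of length $b_i$, and then $t$ single cells. By Pieri's rules, $S^\lambda$ occurs in a module induced from a $\pm1$-valued character of
$$Y=\prod_i(S_{a_i+1}\times S_{b_i})\times S_1^{\,t}.$$
By Mackey's formula, $\chi$ agrees with a $\pm1$-valued character on $K_n\cap gYg^{-1}$ for some $g$. Since $\chi^3=1$, it is trivial there. Thus $(K_n,\chi)$ has an admissible coloring with classes of sizes $a_i+1$ and $b_i$, together with $t$ further singletons.

At least $\lfloor n/2916\rfloor-t$ copies of $W_4$ avoid those singletons, and each is admissibly colored. By Prop. 3 and superadditivity,
$$E_0:=E(a_1+1,b_1,a_2+1,b_2,\dots)\ge n\ln\gamma-O(n/\log n).$$

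A multinomial coefficient with at most $2r$ parts and total at most $n$ is at least $(n+1)^{-2r}e^{E}$, where $E$ is the entropy of its parts. The dimension formula in Frobenius coordinates now gives
$$f^\lambda\ge f^\nu=\frac{(n-t)!}{\prod_i a_i!\,b_i!}\cdot\frac{\prod_{i<j}(a_i-a_j)(b_i-b_j)}{\prod_{i,j}(a_i+b_j+1)}\ge(n+1)^{-2r}\,n^{-r^2}e^{E_0}.$$
Since $r^2\log n=O(n/\log n)$, we conclude that $\dim\mathcal V\ge\gamma^{\,n-O(n/\log n)}$. ∎
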